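Claude

*Autonomous unpublished manuscript*

*Article*

# Subdivided Simplicial-Map Neural Networks Have Fractal Confidence Boundaries

**Abstract:** A simplicial-map neural network can be refined by barycentrically subdividing both the data complex and the simplex of labels. This refinement has been stated to leave the network unchanged. We observe that it does change the network, and we determine the effect of repeating it. The refined networks converge to a map that is topologically equivalent to the original one, and their predicted labels are fixed after one step. Their scores, however, become rough. On a simplex of dimension $d\ge2$ with two labels, the set where the limit score equals $\theta$ is a polyhedron if $\theta$ is a dyadic rational, and has infinite area otherwise. Its box dimension is $d-1+\delta(\theta)+O(\log\log d/\log d)$, where $\delta(\theta)$ is the largest proportion of the binary digits of $\theta$ that can be covered by disjoint blocks $01$ and $10$. The underlying estimates bound the volume of inputs having adversarial examples after finitely many subdivisions.

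**Keywords:** simplicial map; barycentric subdivision; adversarial examples; box dimension

## 1. Introduction

A classifier is often allowed to return a label only when the score of that label exceeds a threshold $\theta$. The inputs whose outcome can be changed by a perturbation smaller than $r$ are then those within distance $r$ of a level set of the score. If the level set is a polyhedral hypersurface, they have volume of order $r$. If it is rough, their volume can be much larger.

Paluzo-Hidalgo, Gonzalez-Diaz, Gutiérrez-Naranjo and Heras [1] build a classifier from a simplicial map $\varphi$ between a triangulation $K$ of the data and a simplex $L$ of labels. To make it robust, they pass to the subdivided maps $\varphi_t:\operatorname{Sd}^tK\to\operatorname{Sd}^tL$. Lemma 1 of [1] states that all these maps give the same network. This fails as soon as some triangle carries exactly two labels (Example 1). We therefore ask: *what do the subdivided networks converge to, and how robust are their scores?*

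We show that a limit exists and differs from $\varphi$ only by a homeomorphism of the input space. On a $d$-simplex with two labels, its level set at any $\theta\in(0,1)$ is thus a topological $(d-1)$-ball. The geometry of this ball depends on the binary expansion of $\theta$. It has finite area exactly when $\theta$ is dyadic. In the plane, it is either a polygonal arc or has upper box dimension at least $1+\gamma$, for an absolute constant $\gamma>0$. In high dimension, its box dimension is given asymptotically by a count of digits. For instance, $\theta=7/8$ gives a polyhedron, almost every $\theta$ gives dimension $d-\frac13+o(1)$, and $\theta=0.9$ gives $d-o(1)$.

Topologists have long known that the standard identification of $|\operatorname{Sd}K|$ with $|K|$ is not natural for maps that collapse simplices (see [2], Section 4.6). Leinster [3] treats barycentric subdivision as a self-similarity for injective maps, where this difficulty is absent. The flattening of triangles under repeated subdivision is studied in [4,5]. Level sets governed by binary digits are familiar from the Takagi function [6]. For classifiers, adversarial examples of simplicial interpolation are discussed in [7], and neighborhoods of smooth decision boundaries are bounded in [8]. We know of no earlier study of the limit of $\varphi_t$ or of its level sets.

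Section 2 fixes notation and Section 3 constructs the limit. Section 4 studies its level sets and contains the main result, Theorem 3. Section 5 lists what remains open.

## 2. Background

All complexes are finite and embedded in a Euclidean space. As in [1], a simplex $\sigma$ is a set of vertices, $|\sigma|$ is its convex hull and $\operatorname{bar}\sigma$ is its barycenter. A vertex map $\varphi$ from $K$ to $L$ extends affinely on each simplex to $\varphi^c:|K|\to|L|$. The associated simplicial-map neural network computes $\varphi^c$, and we identify the two. When $L$ is the simplex of labels, the barycentric coordinates of $\varphi^c(x)$ are the *scores* of $x$. The predicted label is the one with the largest score, and ties form the decision boundary.

**Definition 1** ([1]). *Put $\varphi_0:=\varphi$. The vertex map $\varphi_{t+1}$ from $\operatorname{Sd}^{t+1}K$ to $\operatorname{Sd}^{t+1}L$ is given by $\varphi_{t+1}(\operatorname{bar}\mu):=\operatorname{bar}\varphi_t(\mu)$ for $\mu\in\operatorname{Sd}^tK$.*

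Throughout, $n:=d+1$ and $H_n:=1+\frac12+\dots+\frac1n$. Let $\tau=\{u_1,\dots,u_n\}$ be a $d$-simplex in $\mathbb R^d$. Each ordering $\pi$ of its vertices gives a *child* of $\tau$, whose $j$-th vertex is $\operatorname{bar}\{u_{\pi(1)},\dots,u_{\pi(j)}\}$. The $n!$ children have equal volumes.

A vector $v\in\mathbb R^d$ can be written uniquely as $\sum v_iu_i$ with $\sum v_i=0$. Its coordinates in the child are (compare [9])

$$v'_j=j\,(v_{\pi(j)}-v_{\pi(j+1)})\quad(j<n),\qquad v'_n=n\,v_{\pi(n)}.\tag{1}$$

Let $\mathcal B$ be the standard basis of $\mathbb R^d$, and put

$$\|v\|_\tau:=\sum_i|v_i|,\qquad g(\tau):=\sum_{v\in\mathcal B}\|v\|_\tau .$$

Then $\|v\|_\tau\le g(\tau)$ for every Euclidean unit vector $v$. The map (1) increases the $\ell^1$ norm by a factor of at most $2n$, and has determinant $\pm n!$ on zero-sum vectors. Since $(n!)^{1/d}\ge n/\mathrm e$, every $d$-simplex $\tau\in\operatorname{Sd}^t\sigma$ satisfies

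$$c_\sigma\,(n/\mathrm e)^t\le g(\tau)\le(2n)^tg(\sigma),\tag{2}$$

where $c_\sigma>0$ depends only on $\sigma$.

We write $\mathcal H^q$ for the $q$-dimensional Hausdorff measure and use the following classical inequality.

**Theorem 1** (Eilenberg; [10], Theorem 7.7). *If $A\subseteq\mathbb R^d$, $f:A\to\mathbb R^p$ is Lipschitz and $p\le q\le d$, then*
$$\int^*\mathcal H^{q-p}(f^{-1}(y))\,dy\le C_{p,q}\operatorname{Lip}(f)^p\,\mathcal H^q(A).$$

## 3. The Limit Network

**Example 1.** *Let $K$ be a triangle with labels $0,0,1$, and identify $|L|$ with $[0,1]$. At the barycenter of the triangle, $\varphi^c$ equals $1/3$, whereas $\varphi_1^c$ equals $\operatorname{bar}\{0,1\}=1/2$. The computation in the proof of Lemma 1 of [1] counts repeated image vertices with multiplicity, while Definition 1 counts them once.*

The next proof uses the classical device of moving the subdivision points so that a given map stays simplicial (see [11]). For limits of homeomorphisms between iterated subdivisions, compare [12], Section 4.6.

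**Theorem 2.** *The maps $\varphi_t^c$ converge uniformly to a map $\varphi^c_\infty$. Moreover:*

1. *For $0\le s\le\infty$, we have $\varphi_s^c=\varphi^c\circ h_s$, where $h_s$ is a homeomorphism of $|K|$ preserving each simplex of $K$.*
2. *For $t\le s\le\infty$, the points $\varphi_s^c(x)$ and $\varphi_t^c(x)$ lie in the same open simplex of $\operatorname{Sd}^tL$. In particular, predicted labels and decision boundaries are the same for all $s\ge1$.*

**Proof.** Let $d=\dim K$. We construct subdivisions $K_t$ of $K$ and simplicial isomorphisms $h_t:\operatorname{Sd}^tK\to K_t$ with $\varphi^c\circ h_t=\varphi_t^c$. Start with $K_0=K$ and $h_0=\mathrm{id}$. For $\mu\in K_t$, put
$$b(\mu):=\frac1{\#\varphi^c(\mu)}\sum_{w\in\varphi^c(\mu)}\operatorname{bar}\{u\in\mu:\varphi^c(u)=w\}.$$
All barycentric coordinates of $b(\mu)$ in $\mu$ are at least $n^{-2}$, and $\varphi^c(b(\mu))=\operatorname{bar}\varphi^c(\mu)$. Obtain $K_{t+1}$ by subdividing $K_t$ at these points in place of the barycenters, and set $h_{t+1}(\operatorname{bar}\tau):=b(h_t\tau)$. This continues the induction.

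Every point of $|\mu|$ is within $(1-n^{-2})\operatorname{diam}|\mu|$ of $b(\mu)$. Hence the mesh of $K_t$ tends to zero, as does that of $\operatorname{Sd}^tK$. For $\tau\in\operatorname{Sd}^tK$ and $s\ge t$ we have $h_s(|\tau|)=h_t(|\tau|)$. Thus $h_s$ and $h_s^{-1}$ converge uniformly to mutually inverse maps, and the same equality holds for $s=\infty$. This proves convergence and Statement 1.

Applying the equality also to the faces of $\tau$, we see that $h_s$ maps the open simplex $\tau$ onto the open simplex $h_t\tau$. The map $\varphi^c$ sends the latter into the open simplex $\varphi_t(\tau)$. Finally, the order of the scores, including ties, is constant on each open simplex of $\operatorname{Sd}L$. □

**Remark 1.** *The limit is the only map that sends $|\tau|$ into $|\varphi_t(\tau)|$ for all $t$ and all $\tau\in\operatorname{Sd}^tK$. So any way of realizing vertex maps that respects simplices and is unchanged by barycentric subdivision must produce $\varphi^c_\infty$. The proof also gives a repair of Lemma 1 of [1]: with $K_t$ in place of $\operatorname{Sd}^tK$, the subdivided network is exactly $\varphi^c$.*

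## 4. Confidence Boundaries of Subdivided Networks

Fix $d\ge2$ and a $d$-simplex $\sigma$ in $\mathbb R^d$ carrying exactly two labels. Identify its image with $[0,1]$, and let $f_s$ be the restriction of $\varphi_s^c$ to $|\sigma|$, for $0\le s\le\infty$. Then $|f_s-f_\infty|\le2^{-s}$, and Definition 1 becomes

$$f_{t+1}(\operatorname{bar}\mu)=\tfrac12\big(\min_\mu f_t+\max_\mu f_t\big).\tag{3}$$

**Definition 2.** *For $\theta\in(0,1)$, the confidence boundary is $Z_\theta:=f_\infty^{-1}(\theta)$. We denote by $V_s(r)$ the volume of the set of points of $|\sigma|$ at distance less than $r$ from $f_s^{-1}(\theta)$.*

By Theorem 2, $f_s^{-1}(\theta)$ is a topological $(d-1)$-ball and is the common boundary of $\{f_s>\theta\}$ and $\{f_s<\theta\}$ in $|\sigma|$. So $V_s(r)$ measures the inputs at which a perturbation smaller than $r$, staying in $|\sigma|$, can change the test $f_s>\theta$. The upper box dimension of $Z_\theta$ is

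$$\overline{\dim}\,Z_\theta=d-1+\limsup_{r\to0}\frac{\log(V_\infty(r)/r)}{\log(1/r)},\tag{4}$$

and $\underline{\dim}\,Z_\theta$ is given by the lower limit.

**Definition 3.** *Write $\theta=0.\epsilon_1\epsilon_2\ldots$ in base two. Let $m_t$ be the largest number of disjoint blocks $01$ or $10$ in $\epsilon_1\ldots\epsilon_t$. Let $\overline\delta(\theta)$ and $\underline\delta(\theta)$ be the upper and lower limits of $2m_t/t$, written $\delta(\theta)$ when they agree.*

Until Theorem 3, $\theta$ is not dyadic, and $c,c_0$ denote positive constants depending only on $d$. The value of $c$ may change from line to line.

Each $d$-simplex of $\operatorname{Sd}^t\sigma$ is mapped by $f_t$ onto a dyadic interval of length $2^{-t}$. Call its vertices *low* or *high* according to the endpoint they are sent to. By (3), its children are of two kinds:

- An ordering that begins with exactly $j\ge1$ low vertices gives a child over the lower half of the interval. Its first $j$ vertices are low and the rest are high. We say that it has *digit* $0$.
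- An ordering that begins with exactly $j\ge1$ high vertices gives a child over the upper half. Its first $j$ vertices are high and the rest are low. It has digit $1$.

Let $\mathcal S_t$ be the set of descendants of $\sigma$ with digits $\epsilon_1,\dots,\epsilon_t$. For $s\ge t$, the function $f_s-\theta$ has no zero on the other $d$-simplices of $\operatorname{Sd}^t\sigma$. On $\tau\in\mathcal S_t$, rescale the image interval to $[0,1]$. Then $f_{t+s}$ becomes the $s$-th score of the labelled simplex $\tau$, and $\theta$ becomes $\theta_t:=0.\epsilon_{t+1}\epsilon_{t+2}\ldots$

The *slope* $\operatorname{sl}_\tau(v)$ of a vector $v$ is the sum of its coordinates at the high vertices of $\tau$. It is the derivative of $2^tf_t$ along $v$. The key fact is that four subdivisions create slopes of both signs, in every direction and at every level.

**Lemma 1.** *Let $\tau$ be a $d$-simplex with two labels. For every $v\in\mathbb R^d$ and every word of four digits, $\tau$ has descendants $\tau^+,\tau^-$ along that word with*
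$$\operatorname{sl}_{\tau^+}(v)\ge c_0\|v\|_\tau,\qquad\operatorname{sl}_{\tau^-}(v)\le-c_0\|v\|_\tau .$$

**Proof.** We work with zero-sum coordinate vectors whose indices are split into nonempty low and high classes, and we apply (1). Call $v$ *$k$-monotone* if there is a word of length $k$ along which all its descendants of generation $k$ have nonnegative slope. For $k\geq2$, its children with the first digit of that word are then $(k-1)$-monotone. Exchanging low with high and $v$ with $-v$ preserves slopes and exchanges the digits.

It suffices to show that a $4$-monotone vector is zero. Compactness of the unit sphere then gives $\tau^-$, and replacing $v$ by $-v$ gives $\tau^+$.

(a) *If $v$ is $1$-monotone, then $v_u\le v_w$ for every low $u$ and high $w$.* The orderings $(u,w,\dots)$ and $(w,u,\dots)$ have different digits, and both give slope $v_w-v_u$.

(b) *If $v$ is $2$-monotone with a single low index $u$, then its high coordinates are nonnegative.* Since $n\ge3$, we can choose distinct high indices $p,q$ carrying the least high value $\alpha$ and the greatest high value $\beta$. Note that $-v_u\le\alpha+(n-2)\beta$.

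If the first digit is $0$, use an ordering $(u,\dots,p,q)$. By (a), $v'_1\le v'_{n-1}$, so
$$-\alpha-(n-1)\beta\le v'_1\le(n-1)(\alpha-\beta).$$
Hence $\alpha\ge0$.

If the first digit is $1$, use $(p,u,\dots,q)$. By (a), $v'_1$ is the largest coordinate of $v'$. Thus $n\beta=v'_n\le v'_1\le2\alpha+(n-2)\beta$, which gives $\alpha=\beta$. Then $n\alpha=v'_1\ge0$, because $v'$ has sum zero.

(c) *If $v\ne0$ is $3$-monotone with first digit $0$, then it has a single low index, and its high coordinates are equal and positive.* Take any ordering $\pi=(u,w,\dots)$ with $u$ low and $w$ high. The child has a single low index, so (b) and (1) give
$$v_w\ge v_{\pi(3)}\ge\dots\ge v_{\pi(n)}\ge0.\tag{5}$$
Two choices of $u$ would make all coordinates nonnegative, forcing $v=0$. Varying $w$ shows that the high coordinates are equal, and they are positive because $v\neq0$. By symmetry, if the first digit is $1$, there is a single high index.

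(d) Suppose that $v\ne0$ is $4$-monotone. By symmetry we may take the first digit to be $0$. Each child with ordering $(u,w,\dots)$ as above is nonzero and $3$-monotone, and has at least two high indices. By (c), its high coordinates are positive, so all inequalities in (5) are strict. Two low indices would make every coordinate of $v$ positive. Two high indices $w,w'$ would give $v_w>v_{w'}>v_w$. Since $n\ge3$, one of these contradictions occurs. □

To transfer this information to the limit, we use a quantity that is additive under subdivision. For a $d$-simplex $\tau$ with two labels, limit score $f$ and a level $\eta\in(0,1)$, define the *flux*
$$\Phi_v(\tau):=\int_{\partial|\tau|}\mathbf 1_{\{f>\eta\}}\,\langle v,\mathbf n\rangle\,d\mathcal H^{d-1},$$
where $\mathbf n$ is the outer unit normal. For $\tau\in\mathcal S_t$ we take $\eta=\theta_t$. If $v$ is a unit vector, projection onto $v^\perp$ shows that

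$$|\Phi_v(\tau)|\le\text{the measure of the chords parallel to }v\text{ with exactly one endpoint in }\{f>\eta\}.\tag{6}$$

**Lemma 2.** *We have $\Phi_v(\tau)=\kappa\,d\operatorname{vol}(\tau)\operatorname{sl}_\tau(v)$, where $0\le\kappa\le1$. If $\eta\in[\frac14,\frac34]$, then $\kappa\ge c$.*

**Proof.** Consider a $(d-1)$-simplex with $j$ vertices labelled $1$ and the others labelled $0$. Let $p_j$ be the fraction of its volume on which its limit score exceeds $\eta$. This does not depend on its shape.

On the facet of $\tau$ opposite to $u_i$, the integral of $\langle v,\mathbf n\rangle$ is $-d\operatorname{vol}(\tau)v_i$. If $\tau$ has $j$ high vertices, this facet has $j-1$ of them when $u_i$ is high, and $j$ otherwise. The formula follows with $\kappa=p_j-p_{j-1}$.

By (3), changing one label from $0$ to $1$ cannot decrease the limit score anywhere, so $\kappa\ge0$. By continuity, on a fixed neighborhood of the changed vertex the score passes from below $\frac14$ to above $\frac34$. This gives the last claim. □

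Call $t\ge0$ *good* if $\epsilon_{t+5}\ne\epsilon_{t+6}$. Then $\theta_{t+4}\in[\frac14,\frac34]$. There are infinitely many good times, since $\theta$ is not dyadic. Put
$$W_t:=\sum_{\tau\in\mathcal S_t}\sum_{v\in\mathcal B}|\Phi_v(\tau)|,\qquad D_t:=\sum_{\tau\in\mathcal S_t}\operatorname{vol}(\tau)g(\tau),\qquad r_t:=\frac1{(2n)^tg(\sigma)}.$$

**Proposition 1.** *The sequence $W_t$ is nondecreasing and $W_t\le dD_t$. If $t$ is good, then $W_{t+4}\ge W_t+cD_t$, and hence $W_{t+4}\ge(1+c/d)W_t$.*

**Proof.** The flux of $\tau\in\mathcal S_t$ is the sum of the fluxes of its children in $\mathcal S_{t+1}$. Indeed, interior facets cancel, and the indicator of $\{f_\infty>\theta\}$ is constant on each remaining child. This gives monotonicity. The upper bound follows from Lemma 2.

Let $t$ be good. By Lemmas 1 and 2, $\tau$ has descendants in $\mathcal S_{t+4}$ with fluxes of both signs and of absolute value at least $c\operatorname{vol}(\tau)\|v\|_\tau$. The sum of the absolute fluxes of its descendants therefore exceeds $|\Phi_v(\tau)|$ by at least that amount. Now sum over $\tau$ and $v$. □

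**Proposition 2.** *There is $s_0$, depending only on $d$, such that $V_s(r)\ge c\,rD_t$ whenever $t$ is good, $r\le r_t$ and $t+s_0\le s\le\infty$.*

**Proof.** First consider a fixed $d$-simplex $\Delta$ with two labels and scores $f_s$. Take a pair $(\eta,v)$ in the compact set defined by
$$\eta\in[\tfrac14,\tfrac34],\qquad\|v\|_\Delta=1,\qquad\operatorname{sl}_\Delta(v)\ge c_0(2n)^{-4}.$$
By Lemma 2 and (6), some chord parallel to $v$ meets the interior of $|\Delta|$ and has endpoints $x_0,y_0$ with $f_\infty(x_0)\le\eta<f_\infty(y_0)$. Move $y_0$ slightly along the chord into the interior. By Theorem 2, $x_0$ is a limit of interior points where $f_\infty<\eta$. A small common translation therefore gives interior points $x$ and $x+av$ with $f_\infty(x)<\eta<f_\infty(x+av)$.

For some $\rho>0$, the balls of radius $\rho$ about these points lie in $|\Delta|$, with $f_\infty<\eta-\rho$ on the first and $f_\infty>\eta+\rho$ on the second. This persists for nearby pairs with $\rho/2$ in place of $\rho$. By compactness, one value of $\rho$ serves for all pairs and all labellings.

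If $2^{-s}\le\rho$, every line parallel to $v$ that passes within $\rho/2$ of $x$ meets $|\Delta|$ in a segment of length at least $\rho$ containing a point of $f_s^{-1}(\eta)$. Let $\lambda>0$. By Fubini's theorem, the points that reach $f_s^{-1}(\eta)$ by adding some $\lambda'v$ with $|\lambda'|<\lambda$ fill a fraction at least $c\min(1,\lambda)$ of $|\Delta|$. This statement is affinely invariant.

Now let $\tau\in\mathcal S_t$. Choose $v\in\mathcal B$ with $\|v\|_\tau\ge g(\tau)/d$, and take $\tau^+\in\mathcal S_{t+4}$ from Lemma 1. Then
$$\operatorname{sl}_{\tau^+}(v)\ge c_0(2n)^{-4}\|v\|_{\tau^+},\qquad\|v\|_{\tau^+}\ge c_0\,g(\tau)/d.$$
Apply the preceding statement to $\tau^+$, with vector $v/\|v\|_{\tau^+}$ and $\lambda=r\|v\|_{\tau^+}$. Since $rg(\tau)\le1$ by (2), the simplex $\tau$ contributes at least $c\,r\operatorname{vol}(\tau)g(\tau)$ to $V_s(r)$, provided that $s\geq t+4$ and $2^{t+4-s}\le\rho$. Summing over $\tau$ completes the proof. □

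It remains to estimate the fraction $\nu_t$ of $|\sigma|$ covered by $\mathcal S_t$. This is where the blocks of digits enter.

**Proposition 3.** *For all $t\ge1$,*
$$6^{-t/2}\,n^{2m_t-t-2}\le\nu_t\le(4H_n)^t\,n^{2m_t-t+3}.$$

**Proof.** Choose successive children uniformly at random, so that $\nu_t$ is the probability of obtaining the digits $\epsilon_1,\dots,\epsilon_t$. If one class (low or high) has $a$ vertices, the probability that an ordering begins with exactly $j$ vertices of this class is
$$P(a,j)=\frac{a(a-1)\cdots(a-j+1)\,(n-a)}{n(n-1)\cdots(n-j)},\qquad1\le a,j\le n-1.$$
Consequently,
$$\nu_t=\sum_{j_1,\dots,j_t}\ \prod_{i=1}^tP(a_i,j_i).$$
Here $a_1$ is fixed by the labels of $\sigma$ and by $\epsilon_1$. We have $a_{i+1}=j_i$ if $\epsilon_{i+1}=\epsilon_i$, and $a_{i+1}=n-j_i$ otherwise.

*Lower bound.* Fix $m_t$ disjoint blocks. Call $i<t$ *free* if it is the second position of a block. Keep only the terms with $j_i=1$ at every position that is not free. If $i$ is free, then $j_{i-1}=j_{i+1}=1$ and $a_i=n-1$. Since $P(n-1,j)=1/n$ and $P(j,1)=P(n-j,1)$, positions $i$ and $i+1$ together contribute
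$$\sum_{j=1}^{n-1}\frac1n\cdot\frac{j(n-j)}{n(n-1)}=\frac{n+1}{6n}\ge\frac16.$$
These pairs of positions are disjoint, and their number lies between $m_t-1$ and $t/2$. Every other position contributes $P(a,1)\ge1/n$.

*Upper bound.* Put $\omega(a):=a/(n-a)$ and $P\psi(a):=\sum_jP(a,j)\psi(j)$. The expected number of vertices of the chosen class that precede all vertices of the other class is
$$\sum_jjP(a,j)=\frac a{n-a+1}\le\omega(a).$$
As $P(a,j)$ is nonincreasing in $j$, it follows that $P(a,j)\le2\omega(a)/(j(j+1))$. Therefore

$$P\omega(a)\le\sum_{j=1}^{n-1}\frac{2\omega(a)}{(j+1)(n-j)}\le\frac{4H_n}n\,\omega(a).\tag{7}$$

Using $P(a,j)\le P(a,1)$, we also get

$$P(1/\omega)(a)\le\frac{a(n-a)}nH_n\le nH_n\min\{\omega(a),\omega(n-a)\}.\tag{8}$$

Let $R_i(a)$ be the probability of the digits $\epsilon_i,\dots,\epsilon_t$, given $a_i=a$. Then $R_t(a)=a/n\le\omega(a)$. Suppose that $R_i\le M\omega$ with $i\ge3$.

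- If $\epsilon_{i-1}=\epsilon_i$, then (7) gives $R_{i-1}\le(4H_n/n)M\omega$. We move to $i-1$.
- If $\epsilon_{i-1}\ne\epsilon_i$, then $R_{i-1}\le M\,P(1/\omega)$. The bound (8) is symmetric in $a$ and $n-a$. So, whatever $\epsilon_{i-2}$ is, (7) gives $R_{i-2}\le4H_n^2M\omega$. We move to $i-2$.

Start at $i=t$ and stop when $i\le2$. Moves of the second kind use disjoint blocks, so there are at most $m_t$ of them. Hence there are at least $t-2-2m_t$ moves of the first kind. Finally, $\nu_t\le\max R_i$ and $\omega\le n$. □

### *Measuring the Inputs Exposed to Adversarial Attacks*

For the unsubdivided network, $V_0(r)$ has order $r$ at every threshold. We can now state what subdivision does. For small $r$, let $T=T(r)$ be the largest integer with $r\le r_T$, so that $\log(1/r)=T\log(2n)+O(1)$.

**Theorem 3.** *Let $d\ge2$, let $\sigma$ be a $d$-simplex with two labels, and let $\theta\in(0,1)$.*

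1. *If $\theta=j/2^t$, then $f_s^{-1}(\theta)$ is the same $(d-1)$-dimensional polyhedron for all $t\le s\le\infty$. If $\theta$ is not dyadic, then $\mathcal H^{d-1}(Z_\theta)=\infty$.*

2. *There is $\Lambda>1$, depending only on $d$, with the following property. If $\theta$ is not dyadic, there are $C_1,C_2>0$ such that, for all small $r$ and all $T+s_0\le s\le\infty$,*
$$C_1\max\{\Lambda^{m_T},\,7^{-T}n^{2m_T}\}\le\frac{V_s(r)}r\le C_2\,(8H_n)^Tn^{2m_T}.$$

3. *For every $\theta$,*
$$\Big|\overline{\dim}\,Z_\theta-\big(d-1+\overline\delta(\theta)\big)\Big|\le\frac{\log(8H_n)}{\log(2n)}\qquad\text{and}\qquad\overline{\dim}\,Z_\theta\ge d-1+\gamma_d\,\overline\delta(\theta),$$
*where $\gamma_d>0$ depends only on $d$. The same holds for $\underline{\dim}$ and $\underline\delta$.*

4. *If $d=2$, then $\overline{\dim}\,Z_\theta\ge1+\gamma$ for every non-dyadic $\theta$, where $\gamma>0$ is an absolute constant.*

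**Proof.** *Statement 1.* The number $j/2^t$ is a vertex of $\operatorname{Sd}^t[0,1]$, so the first claim follows from Theorem 2.

Let $\theta$ be non-dyadic. Proposition 1 gives $W_t\to\infty$. Each chord counted in (6) contains a point of $Z_\theta$. Almost every line in a given direction misses the $(d-2)$-skeleton of $\operatorname{Sd}^t\sigma$, and each point of such a line lies in at most two $d$-simplices. Hence
$$W_t\le2\sum_{v\in\mathcal B}\int^*_{v^\perp}\#\big(Z_\theta\cap(y+\mathbb Rv)\big)\,dy.$$
By Theorem 1, applied to orthogonal projections, the right side is at most a constant times $\mathcal H^{d-1}(Z_\theta)$. This measure is therefore infinite.

*Statement 2.* Let $\tau\in\mathcal S_T$. By (2), a point within distance $r$ of $|\tau|$ has all its barycentric coordinates at least $-1$. It therefore lies in a copy of $|\tau|$ dilated by $n+1$. Thus $V_s(r)\le(n+1)^d\nu_T\operatorname{vol}(\sigma)$. The upper bound follows from Proposition 3 and $r>r_{T+1}$.

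For the lower bounds, let $t$ be the last good time not exceeding $T$. By Proposition 2, $V_s(r)/r\ge cD_t$. There are at least $m_T-2$ good times in $[0,T]$. So $[0,t]$ contains at least $m_T/4-O(1)$ nonoverlapping intervals $[i,i+4]$ with $i$ good. By Proposition 1, $W$ is positive after the first such interval and is multiplied by at least $1+c/d$ across each later one. Since $D_t\ge W_t/d$, this gives the term $\Lambda^{m_T}$.

Next, (2) and Proposition 3 show that $D_t$ is at least a constant times
$$6^{-t/2}n^{2m_t-t}(n/\mathrm e)^t\ge7^{-t}n^{2m_t}.$$
By the choice of $t$, the digits $\epsilon_{t+6},\dots,\epsilon_{T+6}$ are equal. Hence $m_T\le m_{t+6}\le m_t+3$, which gives the other term.

*Statement 3.* For dyadic $\theta$, we have $\delta(\theta)=0$ and the dimension is $d-1$. Otherwise, insert Statement 2 into (4). The dimension exceeds $d-1+\overline\delta$ by at most $\log(8H_n)/\log(2n)$, and falls short of it by at most $\log14/\log(2n)$. As $8H_n>14$, the first inequality follows. The second holds with $\gamma_d=\log\Lambda/(2\log(2n))$. Lower limits are treated identically.

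*Statement 4.* In the plane, $\operatorname{vol}(\tau)g(\tau)$ is comparable to $\operatorname{diam}\tau$, with absolute constants. We claim that

$$D_{t+q}\ge c\,(7/6)^qD_t\qquad\text{if }q\ge2\text{ and }\epsilon_{t+1}=\dots=\epsilon_{t+q}.\tag{9}$$

By symmetry, let these digits be $0$. Take a triangle with a single low vertex, and let $a,b$ be the edge vectors leaving that vertex. Its two children with digit $0$ again have a single low vertex. Their edge vectors are
$$\Big(\frac a2,\frac{a+b}3\Big)\qquad\text{and}\qquad\Big(\frac b2,\frac{a+b}3\Big).$$
Their *edge sums* are $(5a+2b)/6$ and $(2a+5b)/6$, which add up to $\frac76(a+b)$. Since these two vectors determine $a$ and $b$ linearly, one of them has length at least $c\max(\|a\|,\|b\|)$.

Every $\tau\in\mathcal S_t$ has a child with digit $0$ and a single low vertex. By affine invariance, this child contains a homothetic copy of $\tau$ with a fixed ratio. So $\tau$ has a descendant in $\mathcal S_{t+2}$ whose edge sum has length at least $c\operatorname{diam}\tau$. Each further step multiplies the total of the edge sums by $7/6$. An edge sum has length at most twice the diameter of its triangle, and (9) follows.

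Let $t_0$ be a good time, and let $t_{i+1}$ be the first good time that is at least $t_i+4$. Put $q=t_{i+1}-t_i$. By Proposition 1, the ratio $W_{t_{i+1}+4}/W_{t_i+4}$ is always at least $1+c$. If $q\ge10$, the digits $\epsilon_{t_i+9},\dots,\epsilon_{t_{i+1}}$ are equal, so Proposition 1 and (9) give
$$W_{t_{i+1}+4}\ge cD_{t_{i+1}}\ge c\,(7/6)^qD_{t_i+8}\ge c\,(7/6)^qW_{t_i+4}.$$
Use the first estimate for bounded $q$ and the second for large $q$. The ratio is then at least $\Lambda_0^q$ for an absolute $\Lambda_0>1$.

Since $W_{t+4}\le2D_{t+4}\le2\cdot6^4D_t$, the number $D_{t_i}$ is at least a constant times $\Lambda_0^{t_i}$. Proposition 2 with $r=r_{t_i}$ proves the claim, with $\gamma=\log\Lambda_0/\log6$. □

The planar case yields a dichotomy for any number of labels.

**Corollary 1.** *Let $\varphi$ be any vertex map and let $\sigma$ be any simplex of $K$. If $\varphi$ is constant or injective on $\sigma$, then $\varphi^c_s=\varphi^c$ on $|\sigma|$ for all $s\le\infty$. Otherwise, $\varphi^c_\infty$ is not Lipschitz on any nonempty relatively open subset of $|\sigma|$.*

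**Proof.** In the first case, $\varphi^c$ sends the barycenter of each simplex of each subdivision of $\sigma$ to the barycenter of its image.

In the second case, the open set contains a maximal simplex $\tau$ of some $\operatorname{Sd}^t\sigma$. Since $\dim\varphi_t(\tau)=\dim\varphi(\sigma)$, the map $\varphi_t$ is neither constant nor injective on $\tau$. So some triangle of $\tau$ is mapped onto an edge. If the limit were Lipschitz on this triangle, Theorem 1 would give finite length to almost every level set, contradicting Theorem 3. □

**Example 2.** *Every non-dyadic rational has $\delta>0$, so its confidence boundary has lower box dimension greater than $d-1$ for all $d\ge2$. For $0.9=(0.1\overline{1100})_2$ we get $\delta=1$, and for $14/15=(0.\overline{1110})_2$ we get $\delta=\frac12$.*

*For almost every $\theta$, we have $\delta=\frac23$. Indeed, choosing blocks greedily from the left is optimal. For a uniformly random $\theta$, the steps of this procedure are independent, and each one either covers two digits or skips one, with probability $\frac12$. The law of large numbers gives the value.*

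**Example 3.** *For a triangle with labels $0,1,1$, the volumes $\nu_t$ can be computed exactly. Let $(\alpha,\beta)$ count the triangles of $\mathcal S_t$ with two low vertices and with one, respectively. Starting from $(0,1)$, digit $0$ replaces this pair by $2(\alpha,\alpha+\beta)$, and digit $1$ replaces it by $2(\alpha+\beta,\beta)$. Hence, for $j/2^t<\theta<(j+1)/2^t$,*
$$\nu_t=\mathsf s(2j+1)/3^t,$$
*where $\mathsf s$ is Stern's diatomic sequence: $\mathsf s(0)=0$, $\mathsf s(1)=1$, $\mathsf s(2j)=\mathsf s(j)$ and $\mathsf s(2j+1)=\mathsf s(j)+\mathsf s(j+1)$. A singular measure built from the same recursion is studied in [13].*

## 5. Conclusions and Future Work

Repeated subdivision preserves the topology of a simplicial-map neural network and, after the first step, its predicted labels. Our results therefore do not contradict the existence of robust networks asserted in [1], which concerns labels. They show that thresholding the subdivided scores behaves very differently. The volume of exposed inputs remains of order $r$ exactly for dyadic thresholds. Rounding the threshold to a dyadic number, or subdividing as in Remark 1, removes the effect.

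Three questions remain open. First, the error term in Theorem 3 decays slowly, and we have not determined the exact box dimension for fixed $d$. Second, we do not know whether the Hausdorff dimension obeys the same asymptotic formula. Third, on simplices with three or more labels we have proved only Theorem 2 and Corollary 1. There, the binary expansion of $\theta$ should presumably be replaced by the position of a hyperplane relative to the complexes $\operatorname{Sd}^tL$.
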